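# The Price of a Power Mean: Optimal Communication Exponents for Mirror-Space Learning over non-IID Data and Time-varying Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-space aggregation replaces the arithmetic mean of local models by a power mean of degree $p$. It is suited to losses whose condition number $\kappa$ is measured relative to the mirror map of that mean. We determine, for every real $p$, how many communication rounds such losses require. Devices may compute without limit, encode messages arbitrarily, and aggregate by any non-linear rule. In high dimension, accuracy $\varepsilon$ takes $\kappa^{\alpha(p)}\log(1/\varepsilon)$ rounds, where

$$\alpha(p)=\frac{1-p}{1-2p}\ \ (p\le0),\qquad \alpha(p)=\frac1{1+p}\ \ (0\le p\le1),\qquad \alpha(p)=\frac12\ \ (p\ge1).$$

The bounds match up to constants for $p>0$ and up to one factor $\log\kappa$ for $p=0$. For $p<0$ they match up to one factor $\log\kappa$ for each fixed number of devices. Thus the geometric mean (Shannon entropy) admits no polynomial acceleration by any protocol, while the harmonic mean (Burg entropy) has optimal exponent $2/3$. For $p\ge0$, time-varying links multiply the cost by $\Theta(mB)$, where $m$ is the number of devices and $B$ is the connectivity period.

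## 1 Introduction

When data are non-IID, local training pulls models apart, and the main cost of learning is the communication needed to reconcile them. HyperPrism [9] proposes to reconcile them non-linearly. It averages in the dual space of a mirror map, which amounts to taking a weighted power mean, and it tunes the degree $p$ of that mean. This raises a basic question: *how does the least possible amount of communication depend on $p$?*

Two obstacles stand in the way. **First**, Nesterov acceleration does not carry over to mirror geometry. The general guarantee is linear in the relative condition number $\kappa$, compared with $\sqrt\kappa$ in the Euclidean case. **Second**, the standard impossibility results do not cover this setting. They either hide the mirror map behind an oracle or restrict devices to certain linear operations, and the latter excludes the non-linear aggregation under study.

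We remove both obstacles. Our contributions are the following.

- We prove a lower bound with exponent $\alpha(p)$ for every power mirror map. It holds for all randomized protocols, even with messages far longer than the model.
- We give protocols that attain $\alpha(p)$ with messages of $\tilde O(d)$ bits in dimension $d$. For every $p\ne0$, this is a polynomial improvement in $\kappa$ over the guarantee of mirror-space averaging.
- We settle the exponents of the two classical entropies. It is $1$ for Shannon entropy, so geometric averaging is optimal up to a logarithm. It is $2/3$ for Burg entropy, the standard geometry of Poisson inverse problems.
- We extend both bounds to time-varying links.

## 2 Related Work

**Mirror-Space Aggregation.** Yang *et al.* [20] and Du *et al.* [9] average in the mirror space and give sublinear convergence bounds. With perfect mixing, their update is the Bregman gradient method, whose analysis under relative smoothness appears in [2, 4, 14]. Relative conditioning is also the assumption behind statistically preconditioned distributed methods [12].

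**Acceleration in Mirror Geometry.** Dragomir *et al.* [8] rule out acceleration for first-order methods, using a mirror map constructed together with the objective. The methods of [11, 12] accelerate under a scaling property of the divergence, or with a gain factor measured along the run. They give no uniform improvement for the two entropies. We also recall a 2026 preprint of Aguirre and Ostrovskii announcing a first-order lower bound for Shannon entropy, which we have not been able to consult. A first-order bound does not constrain devices that know their whole loss.

**Communication Lower Bounds.** Arjevani and Shamir [1] prove $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds for Euclidean quadratics under a structural assumption on the algorithm, and ask for multi-round bounds without it. Kovalev *et al.* [13] treat time-varying networks under a span assumption.

**Tools Taken from Elsewhere.** Our potentials are the Bellman function of Nazarov and Treil [16] and the area-convex regularizer of Sherman [19]. Convex functions that control a bilinear form in this way were studied in [15]. We use shifted Young functions [6] and Bregman cocoercivity [7]. The lower bound uses pointer jumping [17]. Its smoothing step is guided by the joint convexity criterion of [3].

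*To our knowledge, the exponents strictly between $1/2$ and $1$, and the impossibility of accelerating a standard mirror map by arbitrary protocols, are new.*

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

Fix $p\in\mathbb R$. Let $I=\mathbb R$ if $p>0$, and $I=(0,\infty)$ if $p\le0$. The power mean of degree $p$ is $\psi^{-1}(\sum_i a_i\psi(x_i))$, where

$$\psi(x)=\operatorname{sgn}(x)|x|^p/p\quad(p\ne0),\qquad \psi(x)=\log x\quad(p=0).$$

Let $\varphi'=\psi$, so that $\varphi''(x)=|x|^{p-1}$. The mirror map is $\phi(x)=\sum_j\varphi(x_j)$ on $I^d$. Its Bregman divergence is

$$D(x,c)=\phi(x)-\phi(c)-\langle\nabla\phi(c),x-c\rangle .$$

We write $D_f$ for the divergence of another function $f$.

Each of $m\ge2$ devices holds a loss $f_i:I^d\to\mathbb R$. Starting from a common model $x^0$, the devices minimize $F=\frac1m\sum_if_i$. In one *round*, every device broadcasts a message of $b$ bits. Local computation and shared randomness are free.

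On a time-varying network, time is counted in *steps*. In one step, a device may send $b$ bits to each current neighbor.

### 3.2 Motivation

With uniform weights and a common model $x$, the update of [9] becomes

$$\nabla\phi(x^+)=\frac1m\sum_{i=1}^m\Big(\nabla\phi(x)-\tfrac1\kappa\nabla f_i(x)\Big).\tag{1}$$

It converges in $O(\kappa\log(\kappa/\varepsilon))$ rounds when the curvature of every loss lies between that of $\phi$ and that of $\kappa\phi$ [14]. This is the natural class of losses for degree $p$.

The following heuristic explains the exponents. Our hard instances contain a chain of $n$ links, and one round uncovers one link. At each link, some coordinates move from $1$ to $1+A$, while two devices push on other coordinates with opposite forces of size $a$. The chain holds together if

$$A\gtrsim na,\qquad \kappa\gtrsim n\,\frac{\psi(1+A)-\psi(1)}a,\qquad a\lesssim\min(1,A^p).$$

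The largest feasible $n$ is about $\kappa^{\alpha(p)}$.

## 4 The Design of the Accelerated Protocol

### 4.1 Overview

For $p=0$ we use Equation (1). For $p\ne0$, the protocol works with pairs $z=(x,y)$ of a model and a gradient. Put $q(z)=\langle x,y\rangle$. If $x^*$ minimizes $F$, the target of device $i$ is

$$z_i^*=(x^*,y_i^*),\qquad y_i^*=\nabla f_i(x^*).$$

Each device has a publicly known box $Z_i=K\times Y_i$ containing its target. It also has a public potential $P_i\ge0$ on $Z_i$ such that both $P_i$ and $P_i-q$ are convex.

The local step subtracts a translate of $q$ from the potential. The aggregation step adds another translate back. The added terms sum to zero at the targets, so the potential there falls in every round.

**Algorithm 1** (one epoch of $N$ rounds, from public centers $(c_i,g_i)$).

1. Set $P_i=\Psi_i$, the potential of Section 4.2 with center $(c_i,g_i)$.
2. Repeat the following $N$ times.
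   - **Local step.** Device $i$ finds $x_i\in K$ such that $\xi_i=(x_i,\nabla f_i(x_i))$ satisfies $q(z-\xi_i)\le P_i(z)$ for all $z\in Z_i$. It broadcasts a rounded copy $\tilde\xi_i\in K\times\mathbb R^d$. Set $Q_i=P_i-q(\cdot-\tilde\xi_i)$.
   - **Aggregation.** All devices select the same pairs $\zeta_i=(u,v_i)$ with $\sum_iv_i=0$ and
   $$\textstyle\sum_i\min_{Z_i}[Q_i+q(\cdot-\zeta_i)]\ \ge\ \sum_i\min_{Z_i}Q_i .$$
   - **Update.** Replace $P_i$ by $Q_i+q(\cdot-\zeta_i)$ minus its minimum on $Z_i$.
3. Choose one of the $N$ rounds uniformly at random. Its pairs $\tilde\xi_i$ are the next centers.

The first centers are rounded copies of $(c,\nabla f_i(c))$, where $c$ is $x^0$ clipped to $K$. After the last epoch, the output is $\frac1m\sum_ic_i$.

### 4.2 Adaptive Potentials for Each Degree $p$

The potential is a sum over coordinates, so we describe one coordinate $j$, with center $(c,g)$. The number $U$ is the size bound of Assumption 5.2.

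**Positive degrees.** Take $K=[-U,U]^d$, and let $Y_i$ be a box containing all possible gradients on $K$. Put $s=\max(1+p,1+1/p)$ and $r=s/(s-1)$, and define

$$\mathcal B(u,v)=6(s-1)|v|^r+\begin{cases}u^2|v|^{2-r},&|u|^s\le|v|^r,\\[2pt] \frac2s|u|^s+(1-\frac2s)|v|^r,&\text{otherwise.}\end{cases}$$

Let $\Phi(h,k)=\mathcal B(h,k)$ if $p\ge1$, and $\Phi(h,k)=\mathcal B(k,h)$ if $p<1$. Set

$$\Phi_c(h,k)=D_\Phi\big((|c|+h,|c|^p+k),(|c|,|c|^p)\big).$$

With $\sigma=\kappa^{\alpha(p)}$, the potential is $\sigma\,\Phi_c\big(x-c,(y-g)/\sigma\big)$.

**Negative degrees.** In a preliminary round, device $i$ sends $\tau_{ij}$. This is the limit of $\partial_jf_i$ as $x_j\to\infty$, rounded up by at most $|\psi(U)|$. With $\tau_j=\frac1m\sum_i\tau_{ij}$, the boxes have sides

$$K_j=\{x\in[1/U,U]:|\psi(x)|\le\tau_j\le2\kappa|\psi(x)|\},\qquad Y_{ij}=[\tau_{ij}-m\tau_j,\ \tau_{ij}].$$

Put

$$\bar\kappa=m\kappa\max(1,2/|p|),\quad\sigma=\bar\kappa^{\alpha(p)},\quad R_0=\bar\kappa^{1/(1-2p)},\quad R=\frac{\max K_j}c .$$

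Clip $g$ to $Y_{ij}$, and write $x=c(1+h)$ and $y=g+c^pk$. The potential is $\sigma c^{1+p}$ times

$$\frac{h^2}{2R_0}+\frac{k^2}{2\bar\kappa}\quad\text{if }R\le R_0,\qquad\qquad S(1+h,k/\sigma)\quad\text{if }R>R_0,$$

where $S(u,v)=uv^2+5(u\log u-u+1)$.

## 5 Analytical Results

### 5.1 Assumptions

**Assumption 5.1** (Relative Conditioning). For some $\kappa\ge2$, all the functions $f_i-\phi$ and $\kappa\phi-f_i$ are convex. The objective $F$ has a minimizer $x^*\in I^d$.

Each $f_i$ is then continuously differentiable, because the convex functions $f_i$ and $\kappa\phi-f_i$ have a differentiable sum.

**Assumption 5.2** (Input Size). For a known $U\ge2$, the numbers $|x_j^0|$, $|x_j^*|$ and $|\partial_jf_i(x^0)|$ are at most $U$, and $D(x^*,x^0)\ge1/U$. If $p\le0$, also $x^0_j,x^*_j\ge1/U$.

The bound $U$ affects the message length, logarithmically, but not the number of rounds.

**Assumption 5.3** (Connectivity). The union of the communication graphs over steps $kB+1,\dots,(k+1)B$ is connected for every $k\ge0$.

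**Definition 5.4** (Accuracy). A protocol is *$\varepsilon$-accurate* if, on every instance satisfying Assumptions 5.1 and 5.2, the output $\hat x$ of each device satisfies

$$\mathbb EF(\hat x)-F(x^*)\le\varepsilon D(x^*,x^0).$$

Throughout, implied constants depend only on $p$.

### 5.2 Optimal Exponents for Power Means

**Theorem 5.5** (Upper Bound). *Let $\Sigma=\kappa^{\alpha(p)}$ for $p\ge0$, and $\Sigma=(m\kappa)^{\alpha(p)}\log\kappa$ for $p<0$. For every $\varepsilon\le1/2$ there is an $\varepsilon$-accurate protocol with $O(\Sigma\log(\kappa/\varepsilon))$ rounds and $b=O(d\log(dmU\kappa/\varepsilon))$.*

**Theorem 5.6** (Lower Bound). *Let $\kappa$ be sufficiently large in terms of $p$. Suppose $U\ge\kappa$, $\varepsilon\le\kappa^{-3}$ and $d\ge\varepsilon^{-3}\log(2mb)$. Then every $\varepsilon$-accurate protocol uses*

$$\Omega\big(\kappa^{\alpha(p)}\log(1/\varepsilon)\big)\ \text{ rounds if }p\ne0,\qquad \Omega\Big(\frac{\kappa}{\log\kappa}\log(1/\varepsilon)\Big)\ \text{ rounds if }p=0.$$

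The condition on $d$ allows messages of exponential length. In particular, it covers the protocol of Theorem 5.5 once $d$ is large.

**Corollary 5.7** (Time-varying Links). *Under Assumption 5.3, both theorems hold for the worst-case number of steps, with their round bounds multiplied by $mB$. Messages in the upper bound become $O(m)$ times longer. In particular, for $p>0$, and with parameters for which both bounds apply, the optimal number of steps is*

$$\Theta\big(mB\,\kappa^{\alpha(p)}\log(1/\varepsilon)\big).$$

All proofs are in the Appendix.

### 5.3 Comparison to Previous Work

Table 1: Dependence of the round count on $\kappa$, for fixed $m$ and omitting logarithms.

| Degree | Mean | Guarantee of Eq. (1) | Optimal (this paper) |
|---|---|---|---|
| $p>1$ | higher powers | $\kappa$ | $\kappa^{1/2}$ |
| $p=1$ | arithmetic | $\kappa$ | $\kappa^{1/2}$ |
| $0<p<1$ | fractional powers | $\kappa$ | $\kappa^{1/(1+p)}$ |
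| $p=0$ | geometric | $\kappa$ | $\kappa$ |
| $p=-1$ | harmonic | $\kappa$ | $\kappa^{2/3}$ |
| $p<0$ | negative powers | $\kappa$ | $\kappa^{(1-p)/(1-2p)}$ |

For $p=1$, the upper bound is classical, and the lower bound was known for restricted algorithms [1].

The same losses have different condition numbers $\kappa_p$ relative to different degrees. Table 1 shows that the quantity governing the worst-case guarantee is $\kappa_p^{\alpha(p)}$. Raising $p$ beyond $1$ helps only by lowering $\kappa_p$.

## 6 Conclusion

We determined the communication exponent of every power mean geometry. It peaks at the geometric mean, and it takes the Euclidean value $1/2$ exactly when $p\ge1$.

Some gaps remain. There is a factor $\log\kappa$ between the bounds for $p\le0$, and a factor $m^{\alpha(p)}$ for $p<0$. The results also concern communication only. We do not bound the local running time of Algorithm 1.

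## References

[1] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

[3] H. Bauschke, J. Borwein. Joint and separate convexity of the Bregman distance. *Stud. Comput. Math.* 8, 2001.

[4] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.

[5] K. Fan. A minimax inequality and applications. *Inequalities III*, 1972.

[6] L. Diening, F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. *Forum Math.*, 2008.

[7] R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. *ICML*, 2021.

[8] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.

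[9] H. Du, Y. Chen, R. Yang, Y. Li, L. Kong. HyperPrism: An adaptive non-linear aggregation framework for distributed machine learning over non-IID data and time-varying communication links. *NeurIPS*, 2024.

[10] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.

[11] F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 2021.

[12] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

[13] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.

[14] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

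[15] N. Kalton, S. Konyagin, L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 2008.

[16] F. Nazarov, S. Treil. The hunt for a Bellman function. *Algebra i Analiz*, 1996.

[17] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[20] R. Yang, H. Du, A. Wibisono, P. Baker. Aggregation in the mirror space (AIMS). *MILCOM*, 2022.

## 7 Appendix

### 7.1 Main Notations

We write $\alpha=\alpha(p)$ and $D_0=D(x^*,x^0)$. The letter $C$ denotes a constant depending only on $p$. *Polynomial* means at most $(dmU\kappa/\varepsilon)^C$.

The error of device $i$ at a model $c$ is

$$\mathcal E_i(c)=\langle\nabla f_i(c)-y_i^*,c-x^*\rangle=D_{f_i}(c,x^*)+D_{f_i}(x^*,c).$$

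For scalars, define the following functions.

| | $\omega_c(h)$ | $\omega_c^*(k)$ |
|---|---|---|
| $p>0$ | $(\lvert c\rvert+\lvert h\rvert)^{p-1}h^2$ | $(\lvert c\rvert^p+\lvert k\rvert)^{1/p-1}k^2$ |
| $p<0$ | $c^ph^2/(c+\lvert h\rvert)$ | $ck^2/(c^p+\lvert k\rvert)$ |

Both vanish at zero and increase with the absolute value of their argument. The cost of a center $(c,g)$ is

$$W_i(c,g)=\sum_j\Big[\omega_{c_j}(x_j^*-c_j)+\kappa\,\omega^*_{c_j}\big((y^*_{ij}-g_j)/\kappa\big)\Big].$$

### 7.2 Bounds on the Targets

**Lemma 7.1.** *For $p\ne0$, we have $W_i(c,\nabla f_i(c))\le C\mathcal E_i(c)$. For $p>0$, we also have $D(c,x)\le CD(x,c)$.*

*Proof.* Let $g=\nabla f_i(c)$. For every $x\in I^d$,

$$f_i(x^*)+\langle y_i^*,x-x^*\rangle\le f_i(x)\le f_i(c)+\langle g,x-c\rangle+\kappa D(x,c).$$

Rearranging, and using $D(x^*,c)\le D_{f_i}(x^*,c)$, gives

$$D(x^*,c)+\sup_x\big\{\langle y_i^*-g,x-c\rangle-\kappa D(x,c)\big\}\le\mathcal E_i(c).$$

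The left side separates over coordinates. It therefore suffices to prove the scalar bounds

$$\omega_c(h)\le CD_\varphi(c+h,c),\qquad\omega_c^*(k)\le C\sup_h\{kh-D_\varphi(c+h,c)\}.$$

All four quantities scale by $t^{1+p}$ under $(c,h,k)\mapsto(tc,th,t^pk)$. For $p>0$ they are also invariant under a common sign change. The case $c=0$ is a direct computation, so take $c=1$.

All four quantities are positive away from zero and have quadratic order near zero. For $p>0$, the two sides of the first bound have order $|h|^{1+p}$ at infinity, and those of the second have order $|k|^{1+1/p}$. For $p<0$, the right sides are convex and hence grow at least linearly, while the left sides grow at most linearly. This proves both bounds.

For $p>0$, the same comparison gives $D_\varphi(c,c+h)\le C\omega_c(h)$, which proves the last claim. ∎

**Lemma 7.2.** *For $p<0$, the boxes of Section 4.2 satisfy $z_i^*\in Z_i$.*

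*Proof.* By Assumption 5.1, for $t>0$ the increment $\partial_jf_i(x+te_j)-\partial_jf_i(x)$ lies between $1$ and $\kappa$ times $\psi(x_j+t)-\psi(x_j)$. Since $\psi(\infty)=0$, the limiting slope $\tau^0_{ij}$ is finite, and

$$|\psi(x_j)|\le\tau^0_{ij}-\partial_jf_i(x)\le\kappa|\psi(x_j)|.$$

The limiting slope of a convex function along a direction is the same from all interior points of its domain [18, Theorem 8.5]. So $\tau^0_{ij}$ does not depend on $x$.

Put $x=x^*$ and average over $i$, using $\sum_iy_i^*=0$. Rounding adds at most $|\psi(U)|\le|\psi(x_j^*)|$, so $x_j^*\in K_j$. The numbers $\tau_{ij}-y^*_{ij}$ are non-negative with average $\tau_j$, so $y_{ij}^*\in Y_{ij}$. ∎

### 7.3 Properties of the Potentials

**Lemma 7.3.** *For $p\ne0$ and any center $(c,g)\in K\times\mathbb R^d$, the potential $\Psi_i$ is continuous and non-negative on $Z_i$. Both $\Psi_i$ and $\Psi_i-q$ are convex there, and $\Psi_i(z_i^*)\le C\Sigma\,W_i(c,g)$.*

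*Proof.* Consider one coordinate. Translations change $xy$ by an affine function, and the scalings in Section 4.2 preserve it. For a function $H(u,v)$ with $H_{uu}>0$, both $H$ and $H-uv$ have positive semidefinite Hessians wherever

$$H_{uu}H_{vv}\ge(|H_{uv}|+1)^2.\tag{2}$$

**Case 1: $p>0$.** The two formulas for $\mathcal B$ agree to first order on their common boundary, so $\mathcal B$ is $C^1$.

In the first region $|u|\le|v|^{r-1}$, and

$$\mathcal B_{uu}=2|v|^{2-r},\qquad\mathcal B_{vv}\ge5|v|^{r-2},\qquad|\mathcal B_{uv}|\le2.$$

In the second region $|u|^{s-2}\ge|v|^{2-r}$, and

$$\mathcal B_{uu}\ge2|u|^{s-2},\qquad\mathcal B_{vv}\ge6|v|^{r-2},\qquad\mathcal B_{uv}=0.$$

Thus (2) holds off the common boundary and the line $v=0$. A generic line meets these curves finitely often. Hence $\mathcal B$ and $\mathcal B-uv$ are convex on generic lines, and by continuity on all lines.

Next we claim that

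$$\Phi_c(h,k)\le C\big(\omega_c(h)+\omega^*_c(k)\big).$$

By scaling, take $c\in\{0,1\}$. For $c=0$ the claim is immediate. For $c=1$, the gradient of $\Phi$ is Lipschitz near $(1,1)$, which gives the claim near the origin. Away from the origin, $\Phi_1\le C(|h|^{1+p}+|k|^{1+1/p})$, which gives the rest.

Finally, for $t\ge1$ we have $\omega^*_c(tk)\le t^\gamma\omega_c^*(k)$, where $\gamma=\max(2,1+1/p)=1/(1-\alpha)$. Since $(\kappa/\sigma)^\gamma=\kappa$, it follows that $\omega_c^*(k/\sigma)\le\kappa\,\omega_c^*(k/\kappa)$. This proves the bound.

**Case 2: $p<0$.** Use the normalized variables $(h,k)$ of Section 4.2. The definitions of the boxes give

$$1\le R\le(2\kappa)^{1/|p|},\qquad-1<h\le R-1,\qquad|k|\le\bar\kappa R^p\le\bar\kappa .$$

Also $\sigma^2=\bar\kappa R_0$ and $\sigma=\bar\kappa R_0^p$.

Clipping moves $g$ closer to $y^*_{ij}$. So, with $(h,k)$ evaluated at the target, this coordinate contributes at least $c^{1+p}w$ to $W_i$, where

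$$w=\frac{h^2}{1+|h|}+\frac{k^2}{2\bar\kappa}.$$

If $R\le R_0$, then $\sigma$ times the quadratic satisfies (2), because $\sigma^2=\bar\kappa R_0$. The quadratic is at most $w$, because $1+|h|\le2R_0$.

If $R>R_0$, then $|k|\le\sigma$. For $u>0$ and $|v|\le1$, we have $S_{uu}S_{vv}=10$ and $|S_{uv}|\le2$, so (2) holds. Treating $h\le1$ and $h\ge1$ separately gives

$$S(1+h,k/\sigma)\le\frac{2k^2}{\sigma^2}+C\log(2R)\frac{h^2}{1+|h|}\le Cw\log\kappa .\qquad∎$$

### 7.4 Proof of Theorem 5.5

**Precision.** We have $0\le D_{f_i}(\cdot,x^0)\le\kappa D(\cdot,x^0)$. Hence $f_i-f_i(x^0)$ is polynomially bounded on $[-2U,2U]^d$ for $p>0$, and on $[1/(2U),2U]^d$ for $p\le0$. By convexity, its gradient is polynomially bounded on the box of Assumption 5.2.

On the relevant range, $W_i$ is Hölder continuous with a polynomial constant. Put $\rho=\varepsilon/(14\kappa U)$. With $O(\log(dmU\kappa/\varepsilon))$ bits per coordinate, rounding changes each of the following by at most $\rho$:

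- the values $q(z-\xi_i)$ for $z\in Z_i$;
- the costs $W_i(\xi_i)$;
- the value of $F$ at the output.

**Existence of the steps.** Fan's inequality [5] states the following. Let $\Gamma$ be continuous on $Z\times Z$, with $Z$ compact and convex. If $\Gamma$ is concave in its second argument and $\Gamma(z,z)\le0$ for all $z$, then some $z'$ satisfies $\Gamma(z',z)\le0$ for all $z$.

Throughout an epoch, $P_i-\Psi_i$ is affine. For the local step, apply the inequality to

$$\Gamma(z',z)=q\big(z-(x',\nabla f_i(x'))\big)-P_i(z).$$

For aggregation, work on $\prod_iZ_i$. Let $\zeta_i(z')=(\bar x',y_i'-\bar y')$, where bars denote averages over devices. Then $\sum_iq(z_i'-\zeta_i(z'))=0$. Apply the inequality to

$$\Gamma(z',z)=\sum_i\big[\min Q_i-Q_i(z_i)-q(z_i-\zeta_i(z'))\big].$$

In both cases, Lemma 7.3 supplies the concavity.

**One epoch.** At the targets,

$$q(z_i^*-\xi_i)=\mathcal E_i(x_i),\qquad\sum_iq(z_i^*-\zeta_i)=\Big\langle x^*-u,\sum_i(y_i^*-v_i)\Big\rangle=0 .$$

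Also $\min Q_i\ge-\rho$. Each round therefore lowers $\sum_iP_i(z_i^*)$ by at least $\sum_i\mathcal E_i(x_i)-2m\rho$. The potentials stay non-negative.

Let $\mathcal E$ be the average of the errors $\mathcal E_i$ at the unrounded centers. Summing over the epoch and applying Lemmas 7.1 and 7.3 gives

$$\mathbb E\,\mathcal E^{\rm new}\le\frac{C\Sigma}N(\mathcal E+\rho)+2\rho .$$

With $N=\lceil2C\Sigma\rceil$, the right side is at most $\mathcal E/2+3\rho$.

**All epochs.** Initially, $\mathcal E\le\kappa\big(D(c,x^*)+D(x^*,c)\big)\le\kappa^CD_0$. For $p>0$ this follows from Lemma 7.1. For $p<0$, clipping moves each coordinate toward $x^*$, so $D(x^*,c)\le D_0$. Moreover $\varphi''$ varies by a factor of at most $\kappa^C$ on each $K_j$, which bounds $D(c,x^*)$.

At the average $\bar c$ of the unrounded centers,

$$F(\bar c)-F(x^*)\le\kappa D(\bar c,x^*)\le\frac\kappa m\sum_iD(c_i,x^*)\le\kappa\mathcal E .$$

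After $k$ epochs, the expected gap is at most $2^{-k}\kappa^{C+1}D_0+7\kappa\rho$. This is at most $\varepsilon D_0$ for some $k=O(\log(\kappa/\varepsilon))$.

**The degree $p=0$.** Run Equation (1) with rounded gradients, clipping to $[1/U,U]^d$. The new model minimizes $\langle\tilde g,\cdot\rangle+\kappa D(\cdot,x)$ on this box. Choose the precision so that $|\langle\tilde g-\nabla F(x),x^*-x^+\rangle|\le\rho$. The optimality condition and Assumption 5.1 give

$$0\le F(x^+)-F(x^*)\le(\kappa-1)D(x^*,x)-\kappa D(x^*,x^+)+\rho .$$

Thus $D(x^*,x^t)\le(1-1/\kappa)^tD_0+\rho$. The same inequality then gives accuracy $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ rounds. ∎

### 7.5 Relatively Smooth Maxima

We now turn to the lower bound, reusing the letters $g,h,r,s$. Fix an integer $n\ge1$ and choose parameters as follows.

| | $A$ | $\beta$ | $a$ |
|---|---|---|---|
| $p\ge1$ | $1$ | $1$ | $1/(200n)$ |
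| $0\le p<1$ | $50n$ | $1$ | $1/4$ |
| $p<0$ | $(50n)^{1/(1-p)}$ | $A^{-p}$ | $A^p/4$ |

In all cases $A,\beta\ge1$, $a\beta\le1/4$ and $A=200na$. Put $\eta=a/(200n)$.

Define $s$ by $s(1)=0$ and the following continuous derivative:

- $s'$ rises linearly from $0$ to $1$ on $[1-\frac1{2\beta},1]$;
- $s'=1$ on $[1,1+A]$;
- $s'$ falls linearly to $0$ on $[1+A,1+2A]$;
- $s'=0$ elsewhere.

Then $1+\beta s\ge3/4$. Let $\chi$ be the $C^1$ function that vanishes on $[1,1+A]$ and has $\chi''=|s''|$. For $|\lambda|\le2a$, put

$$g(\lambda)=\lambda-\tfrac\beta2\lambda^2,\qquad\ell(x,\lambda)=g(\lambda)s(x)-\tfrac12\lambda^2+3a\chi(x).$$

On this range, $1/2\le g'\le3/2$ and $|g|\le3a$.

**Lemma 7.4.** *Let $\Lambda\subset[-2a,2a]^d$ be non-empty, compact and convex, and let $h(x)=\max_{\lambda\in\Lambda}\sum_j\ell(x_j,\lambda_j)$. Then $h$ and $C\phi-h$ are convex on $I^d$.*

*Proof.* We have $0\le\ell_{xx}\le6a|s''|$, so $h$ is convex.

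Fix $x$ and let $\lambda^*$ be its maximizer. Put $w_j=1+\beta s(x_j)=-\ell_{\lambda\lambda}(x_j,\cdot)$. For $\lambda\in\Lambda$,

$$\sum_j\ell(x_j,\lambda_j)\le h(x)-\tfrac12\sum_jw_j(\lambda_j-\lambda_j^*)^2 .$$

Also $|\ell_{x\lambda}|\le\frac32s'$. Expanding in $x$ and maximizing over $\lambda$ gives, for small $u$,

$$h(x+u)\le h(x)+\sum_j\ell_x(x_j,\lambda_j^*)u_j+\sum_j\Big(\frac{9s'(x_j)^2}{8w_j}+3a|s''(x_j)|\Big)u_j^2.\tag{3}$$

At a breakpoint, $|s''|$ means the larger one-sided value.

The coefficient of $u_j^2$ vanishes outside $[1/2,1+2A]$. We claim it is at most $Cx_j^{p-1}$ inside. On $[1/2,3]$ it is bounded, because $a\beta\le1/4$. This settles $p\ge1$.

Suppose $p<1$ and $3\le x_j\le1+2A$. Then $s(x_j)\ge x_j/3$ and $A\ge x_j/3$, so $w_j\ge(x_j/3)^{1-p}$. The term $a|s''|$ is non-zero only for $x_j\in[A,3A]$, where it is at most $a/A\le A^{p-1}$. The claim follows.

By (3), for a suitable $C$, the function $C\phi-h$ has non-negative lower second symmetric derivative at every point of every line in $I^d$. A continuous function with this property is convex, by Schwarz's criterion [10, Chapter I]. ∎

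### 7.6 The Hard Instances

**The tree.** Take a complete $M$-ary tree of depth $T+1$, with $M\ge2$. Its internal vertices are owned alternately, by depth, by players 1 and 2. Each player privately holds a pointer to one child at each vertex it owns. Following all pointers gives the *true path* $v_0,\dots,v_{T+1}$.

**The codes.** Give every internal vertex $u$ a word $c_u\in[400n]^L$, so that distinct words agree in at most $L/(200n)$ positions. Give every child index $j\in[M]$ a word $e_j\in\{0,1\}^L$, so that distinct words differ in at least $L/4$ positions. By Hoeffding's inequality and a union bound, random words work for some

$$L=O\big(n^2(T+1)\log M\big).$$

The codes are public.

**The coordinates.** For $1\le t\le T+1$, let $r_t=2^{\lfloor(T+1-t)/n\rfloor}$. Then

$$\sum_{t\ge k}r_t\le2nr_k.\tag{4}$$

Level $t$ has its own block of coordinates, indexed by $[L]\times[400n]\times\{0,1\}\times[r_t]$.

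Suppose that the $t$-th edge on the path to a leaf $v$ leads from $u$ to its $j$-th child. In block $t$, define

$$S_t(v)=\{(l,c_u(l),e_j(l)):l\in[L]\}\times[r_t],$$
$$G_t(v)=\{(l,c_u(l),1-e_j(l)):l\in[L]\}\times[r_t].$$

Let $x^v$ equal $1+A$ on $\bigcup_tS_t(v)$ and $1$ elsewhere.

**The losses.** Choose $\lambda_+\in[a,2a]$, $\lambda_-\in[-a,-2a/3]$ and $\lambda_0\in[-\eta,0]$ with

$$g(\lambda_\pm)=\pm a,\qquad g(\lambda_0)=-\eta .$$

For player $i$ and leaf $v$, define the vector $\lambda^{i,v}$ as follows. It equals $\lambda_0$ on every $S_t(v)$. On $G_t(v)$, it equals $\lambda_+$ if player $i$ owns depth $t-1$, and $\lambda_-$ otherwise. It is zero elsewhere.

Let $\Lambda_i$ be the convex hull of the $\lambda^{i,v}$, over leaves $v$ whose paths obey all pointers of player $i$. Let $h_i$ be the corresponding function from Lemma 7.4. It depends only on that player's input.

Put

$$\nu=\frac{\lceil m/4\rceil}m,\qquad\theta=\psi(1+A)-\psi(1),\qquad\kappa'=\frac\theta{2\nu\eta}.$$

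The first $\nu m$ devices receive $D(\cdot,\mathbf 1)+\kappa'h_1$. The last $\nu m$ receive $D(\cdot,\mathbf 1)+\kappa'h_2$. The others receive $D(\cdot,\mathbf 1)$. The starting model is $x^0=\mathbf 1$.

Since $\kappa'\le400n\theta/a$, the parameter table gives

$$\kappa'\le Cn^{1/\alpha}\quad(p\ne0),\qquad\kappa'\le Cn\log(2n)\quad(p=0).\tag{5}$$

**Lemma 7.5.** *The minimizer of $F$ is $x^v$, where $v=v_{T+1}$.*

*Proof.* Fix a player $i$. We first show that $\lambda=\lambda^{i,v}$ attains the maximum defining $h_i(x^v)$.

Let $\pi_j=\ell_\lambda(x_j^v,\lambda_j)=g'(\lambda_j)s(x_j^v)-\lambda_j$. Then $\pi_j\in[A,2A]$ on the sets $S_t(v)$, and $|\pi_j|\le2a$ on the sets $G_t(v)$. Elsewhere $\pi_j=0$. By concavity, it suffices to prove $\langle\pi,\lambda'-\lambda\rangle\le0$ for each other generator $\lambda'=\lambda^{i,v'}$ of $\Lambda_i$.

Suppose the paths to $v$ and $v'$ first differ in their $k$-th edge. Both obey player $i$, so the other player owns depth $k-1$. Blocks before $k$ contribute zero. The other contributions are bounded as follows.

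- On $S_k(v)$, all entries of $\lambda'$ are non-positive, and at least a quarter equal $\lambda_-$. So $\sum\pi_j\lambda'_j\le-AaLr_k/6$ there.
- On $S_t(v)$ with $t>k$, at most a fraction $1/(200n)$ of the entries of $\lambda'$ are non-zero. So $\sum\pi_j\lambda_j'\le4AaLr_t/(200n)$ there.
- On $S_t(v)$ with $t\ge k$, we have $-\sum\pi_j\lambda_j\le2A\eta Lr_t$.
- On $G_t(v)$ with $t\ge k$, we have $\sum\pi_j(\lambda_j'-\lambda_j)\le8a^2Lr_t$.

Using $a=A/(200n)$, $\eta=a/(200n)$ and (4),

$$\langle\pi,\lambda'-\lambda\rangle\le AaLr_k\Big(-\frac16+\frac{28}{200}\Big)<0 .$$

At both $1$ and $1+A$, we have $s'=1$ and $\chi'=0$. Hence $\partial_jh_i(x^v)=g(\lambda_j^{i,v})$.

On $G_t(v)$, the two players' derivatives are $a$ and $-a$, and they cancel. On $S_t(v)$, we have $\partial_jF=\theta-2\nu\kappa'\eta=0$. All other partial derivatives vanish. So $\nabla F(x^v)=0$. ∎

### 7.7 Proof of Theorem 5.6

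We include a proof of the form of pointer jumping that we need.

**Lemma 7.6.** *Let the pointers be independent and uniform. Suppose the two players run a deterministic protocol with $T$ rounds of simultaneous messages and $\bar b$ bits in total. The player who does not own $v_T$ guesses its pointer with probability at most $1/M+T\sqrt{\bar b/M}$, even when told $v_T$.*

*Proof.* Let $\Pi_t$ be the transcript of the first $t$ rounds. Let $J_t$ be the pointer at $v_t$. Let $\delta_t$ be the expected total variation distance from uniform of the law of $J_t$ given $(\Pi_t,v_t)$. Then $\delta_0=0$.

Let $V$ consist of $\Pi_t$, $v_t$ and the next message of the player who does not own $v_t$. Fixing $(\Pi_t,v_t)$, or fixing $V$, restricts the inputs to a product set. So the two inputs remain independent under either conditioning.

In particular, the extra message does not change the law of $J_t$. Likewise, further conditioning on $J_t$ and on the owner's next message does not change the law of the other player's input.

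Let $\Delta_j(V)$ be the distance from uniform, given $V$, of the pointer at the $j$-th child of $v_t$. Then

$$\delta_{t+1}=\mathbb E\Delta_{J_t}(V)\le\delta_t+\frac1M\sum_j\mathbb E\Delta_j(V).$$

Given $v_t$, these $M$ pointers are independent and uniform. Their conditional mutual informations with $V$ therefore sum to at most $\bar b$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{\bar b/M}$.

Finally, the guessing player's input is independent of $J_T$ given $(\Pi_T,v_T)$. The success probability is thus at most $1/M+\delta_T$. ∎

**Parameters.** Take $n=\lfloor c\kappa^\alpha\rfloor$ if $p\ne0$, and $n=\lfloor c\kappa/\log\kappa\rfloor$ if $p=0$. For small enough $c=c(p)>0$, Lemma 7.4 and (5) give Assumption 5.1. They also allow $\kappa'\le\kappa$ and $1+A\le\kappa$. Assumption 5.2 then holds for $U\ge\kappa$ and large $\kappa$. Set

$$T=\Big\lfloor\frac n4\log_2\frac1\varepsilon\Big\rfloor,\qquad\bar b=2Tmb,\qquad M=16T^2\bar b .$$

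Then $r_1\le\varepsilon^{-1/4}$ and $n\le\kappa\le\varepsilon^{-1/3}$. For large $\kappa$, the number of coordinates used is

$$800nL\sum_tr_t\le Cn^5\varepsilon^{-1/4}\log^2(1/\varepsilon)\log(2mb)\le\varepsilon^{-3}\log(2mb).$$

On any remaining coordinates, all vectors $\lambda^{i,v}$ are zero.

**The final error.** Suppose an $\varepsilon$-accurate protocol uses at most $T$ rounds. The two players can simulate it. Let $\hat x$ be the output of a device in the group of the player who does not own $v_T$.

Since $A\ge1$,

$$\inf_x\big[D_\varphi(x,1)+D_\varphi(x,1+A)\big]\ge c_0:=\min\{D_\varphi(\tfrac32,1),D_\varphi(\tfrac32,2)\}>0 .$$

For distinct children $v,v'$ of $v_T$, the points $x^v$ and $x^{v'}$ differ in at least $L/2$ coordinates. Hence at most one child satisfies $D(\hat x,x^v)<c_0L/4$.

For each fixing of the protocol's randomness, Lemma 7.6 shows that this is the true child with probability less than $1/2$. Since $F(\hat x)-F(x^*)\ge D(\hat x,x^*)$, some instance has expected error at least $c_0L/8$.

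On the other hand, $A\le\kappa$ and $n\theta\le\kappa'\le\kappa$. So every instance satisfies

$$D_0\le A\theta L\sum_tr_t\le2\kappa^2L\varepsilon^{-1/4}\le2L\varepsilon^{-11/12}.$$

The ratio of the expected error to $D_0$ is at least $c_0\varepsilon^{11/12}/16$. This exceeds $\varepsilon$ for large $\kappa$, a contradiction. ∎

### 7.8 Proof of Corollary 5.7

**Upper bound.** Under Assumption 5.3, a flooded message reaches a new device in every block of $B$ steps, until all devices have it. Flooding all $m$ labeled messages together therefore simulates one round in $(m-1)B$ steps.

**Lower bound.** Connect the devices in a path, in order, and activate the path once every $B$ steps. The two groups of Section 7.6 are at distance

$$\Delta=m-2\lceil m/4\rceil+1\ge m/4 .$$

Divide time into phases of $\Delta B$ steps. Suppose both players know the states of all middle devices at the start of a phase. This holds initially, because the middle losses are public.

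During the phase, the messages leaving one group do not depend on the other group's state at the start of the phase. Each player can therefore compute its own group's outgoing messages and send them all in one round. Both players can then update their own groups and all middle devices.

Thus $T\Delta B$ steps are simulated by $T$ rounds with at most $2Tmb=\bar b$ bits. The argument of Section 7.7 applies unchanged. ∎
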